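# Sharp iteration bounds for the semifeasible trust-region model algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez proved global convergence of an inexact-restoration model algorithm for inequality constrained minimization, whose merit function combines the objective with the squared infeasibility. We determine its worst-case complexity. Under a quantitative form of his regularity hypothesis, feasibility and optimality tolerances $\varepsilon_1,\varepsilon_2$ are met within $O(\varepsilon_1^{-2}+\varepsilon_2^{-4})$ iterations, unless restoration fails. This is the square of the bound known for a later inexact-restoration method, and no way of solving the subproblems improves it. Given algorithmic parameters that satisfy a mild inequality, we construct nearest-point problems in $\mathbb R^6$, with one regular constraint, on which all implementations generate the same iterates and attain the bound. For strongly convex programs with a Slater point we obtain, in the same sense, a lower bound of order $\varepsilon_1^{-1}+\varepsilon_2^{-2}$. It is sharp when the penalty parameter is monotone.

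**Key words:** Nonlinear programming, inexact restoration, trust regions, merit functions, worst-case complexity, lower bounds.

## 1 Introduction

We study the number of iterations that the model algorithm of Martínez [10] needs for the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)\le 0,\quad x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ have Lipschitz first derivatives on the compact convex set $\Omega$.

An iteration first reduces the infeasibility $h(x)=\|C^+(x)\|$ and then reduces $f$ on a linearization of the constraints. The result is judged by the merit function $\theta f+(1-\theta)h^2/2$. Theorem 9.6 of [10] shows, under a regularity hypothesis, that

$$h(x^k)\le\varepsilon_1\quad\text{and}\quad\|d_{tan}^{k,i}\|\le\varepsilon_2 \tag{2}$$

holds at some iteration, where $d_{tan}^{k,i}$ is a projected gradient. No rate is given. Both phases leave much freedom, and it is suggested in [10] that efficiency will depend mainly on how this freedom is used.

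We show that, in the worst case, the freedom is of no help. By a *run* we mean any sequence of choices that the model algorithm permits, including choices made with full knowledge of the problem. Our results are the following.

**(a)** Under the regularity Assumption R of Section 2, every run satisfies (2), or stops because restoration fails, within $O(\varepsilon_1^{-2}+\varepsilon_2^{-4})$ iterations (Theorem 3.3).

**(b)** Fix the algorithmic parameters, with the bound $\beta$ on the restoration step not too small (condition (14)). There are problems in $\mathbb R^6$, with uniformly bounded data, on which *every* run from a given initial point needs this order of iterations. The objective is a multiple of $\|x\|^2$, and the single constraint has gradient bounded away from zero. Moreover, a nonincreasing positive sequence bounds from below, up to a constant factor, the residuals $\max\{h^{1/2},\|d_{tan}\|\}$ of some infinite run satisfying Assumption R if and only if its fourth powers are summable (Theorem 5.1 and Corollary 5.2).

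**(c)** For the same parameters, there are strongly convex programs in $\mathbb R^7$, with a uniform Slater condition, on which every run from a given initial point needs the order of $\varepsilon_1^{-1}+\varepsilon_2^{-2}$ iterations. These programs depend on the tolerances. A matching upper bound holds for the monotone version of the penalty update (Theorems 6.2 and 6.3).

We prove (a) and (b) for the merit function $\theta f+(1-\theta)h^q/q$ with any $q\ge1$. The sharp order is then $\varepsilon_1^{-q}+\varepsilon_2^{-2q}$, attained in dimension $\lfloor 2q\rfloor+2$. So the exponent 4 is caused by squaring the infeasibility.

The squared infeasibility also appears in the merit functions of [6] and [11], while later inexact-restoration methods use the norm itself. See [7], [12]. For a method of the latter kind, Bueno and Martínez [4] proved the bound $O(\varepsilon_1^{-1}+\varepsilon_2^{-2})$, which is the closest earlier result. For the quadratic penalty method with regular equality constraints, Goyens and Grapiglia [8] obtained $O(\varepsilon_1^{-1}\varepsilon_2^{-2})$ up to a logarithm. For equal tolerances, (b) shows that no implementation of the algorithm of [10], with fixed parameters as above, achieves either order. We know of no published upper or lower complexity bound for that algorithm.

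Prescribing the iterates and then interpolating is the technique of Cartis, Gould and Toint [5]. Gratton, Sim and Toint [9] observed that the usual $O(\cdot)$ bounds become $o(\cdot)$ on a fixed problem, and gave a nearly matching example. These examples concern a specified step and use an unbounded domain. Here the domain is compact and all admissible steps must be controlled at once. Our iterates follow a fractal curve, as in Whitney's function that is not constant on an arc of critical points [18]. That idea was used for the subgradient method in [14]. For convex examples obtained by interpolation, see [3], [16].

Section 2 recalls the algorithm and Section 3 proves the general upper bound. Section 4 describes problems that leave the algorithm no choice. They are used in Section 5 for the general lower bound and in Section 6 for convex programs. Section 7 concludes.

**Notation**

All norms are Euclidean, including the one that defines the trust region. The projection on a closed convex set $S$ is $P_S$, the closed ball with center $x$ and radius $\varrho$ is $B(x,\varrho)$, and $C_j^+=\max\{0,C_j\}$. We write $X\lesssim Y$ if $X\le cY$ for a constant $c>0$, and $X\asymp Y$ if also $Y\lesssim X$. Constants never depend on the iteration indices or on the tolerances.

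## 2 General assumptions and the model algorithm

By the *data* of (1) we mean $m$, the diameter of $\Omega$, bounds on $\Omega$ for $f$, $C$ and their first derivatives, and the Lipschitz constants of these derivatives. The *parameters* of the algorithm are $\gamma,\eta,\beta,\tau_1,p,\delta_{min}>0$, $r\in(0,1)$, a summable sequence $\omega_k\ge0$, and $q\ge1$. Put

$$\varphi=h^2/2,\qquad \psi=h^q/q .$$

The gradient $\nabla\varphi=(C')^TC^+$ is Lipschitz on $\Omega$.

Let $\tilde C_j(x,y)=\max\{0,C_j(x)+C_j'(x)(y-x)\}$ if $C_j(x)\ge-p$, and $\tilde C_j(x,y)=0$ otherwise. As in Lemma 2.1 of [10],

$$\|C^+(y)-\tilde C(x,y)\|\lesssim\|y-x\|^2\quad\text{for all }x,y\in\Omega. \tag{3}$$

For components with $C_j(x)\ge-p$ this follows from Taylor's formula. For the others, $C_j(y)\le G\|y-x\|-p\le G^2\|y-x\|^2/(4p)$, where $G=\max_\Omega\|C'\|$.

To *backtrack* on a function $\Phi$ from $x$ along $d$ means to reduce a given step $t$, by factors chosen in $[0.1,0.9]$, until $\Phi(x+td)\le\Phi(x)+0.1t\langle\nabla\Phi(x),d\rangle$, and to return $x+td$. The given step is tested first. For $q=2$, the following is Algorithm 6.1 of [10].

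**Algorithm 2.1.** Let $x^k\in\Omega$ be given.

**Step 1.** *Initialization.* Set $i=0$, choose $\delta_{k,0}\ge\delta_{min}$, and define

$$\theta_k^{min}=\min\{1,\theta_0,\dots,\theta_{k-1}\},\qquad\theta_{k,-1}=\min\{1,\theta_k^{min}+\omega_k\},$$

$$d_{nor}^k=P_\Omega(x^k-\gamma\nabla\varphi(x^k))-x^k .$$

**Step 2.** *Restoration.* If $d_{nor}^k=0$, set $x_{nor}^{k,i}=x^k$ and go to Step 3. Otherwise obtain $u$ by backtracking on $\varphi$ from $x^k$ along $d_{nor}^k$, starting with $t=\min\{1,0.8\delta_{k,i}/\|d_{nor}^k\|\}$.

If $h(x^k)>\tau_1$, choose any $x_{nor}^{k,i}\in\Omega\cap B(x^k,0.8\delta_{k,i})$ with $\varphi(x_{nor}^{k,i})\le\varphi(u)$.

If $h(x^k)\le\tau_1$, choose $s$ such that

$$x^k+s\in\Omega,\qquad\|\tilde C(x^k,x^k+s)\|\le r\,h(x^k),\qquad\|s\|\le\beta h(x^k), \tag{4}$$

and stop with failure if there is none. Choose $v\in\Omega$ with

$$\|v-x^k\|\le\min\{0.8\delta_{k,i},\beta h(x^k)\},\qquad\varphi(v)\le\varphi\big(x^k+\min\{1,0.8\delta_{k,i}/\|s\|\}s\big).$$

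Let $x_{nor}^{k,i}$ minimize $\varphi$ on $\{u,v\}$.

**Step 3.** *Minimization.* With $y=x_{nor}^{k,i}$, define

$$\pi_{k,i}=\{x\in\Omega\mid\tilde C(y,x)\le C^+(y)\},\qquad d_{tan}^{k,i}=P_{\pi_{k,i}}(y-\eta\nabla f(y))-y .$$

If $d_{nor}^k=d_{tan}^{k,i}=0$, terminate. If only $d_{tan}^{k,i}=0$, set $x_{trial}^{k,i}=y$. Otherwise backtrack on $f$ from $y$ along $d_{tan}^{k,i}$, starting with the largest $t\le1$ that stays in $B(x^k,\delta_{k,i})$. Choose any $x_{trial}^{k,i}\in\pi_{k,i}\cap B(x^k,\delta_{k,i})$ at which $f$ is not larger than at the returned point.

**Step 4.** *Penalty parameter.* Put

$$F=f(x^k)-f(x_{trial}^{k,i}),\qquad D=\psi(x^k)-\psi(x_{nor}^{k,i}).$$

Let $\theta_{k,i}$ be the largest $\theta\in[0,\theta_{k,i-1}]$ such that

$$\theta F+(1-\theta)D\ge D/2, \tag{5}$$

and set $\mathbf{Pred}_{k,i}=\theta_{k,i}F+(1-\theta_{k,i})D$.

**Step 5.** *Acceptance.* Let

$$\mathbf{Ared}_{k,i}=\theta_{k,i}F+(1-\theta_{k,i})[\psi(x^k)-\psi(x_{trial}^{k,i})].$$

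If $\mathbf{Ared}_{k,i}\ge0.1\,\mathbf{Pred}_{k,i}$, the iteration is *completed*, with $x^{k+1}=x_{trial}^{k,i}$, $\theta_k=\theta_{k,i}$ and $\mathbf{Ared}_k=\mathbf{Ared}_{k,i}$. Otherwise choose $\delta_{k,i+1}\in[0.1\delta_{k,i},0.9\delta_{k,i}]$, increase $i$ by one and return to Step 2.

Each iteration has finitely many trials $i$. See Section 7 of [10]. For $\varepsilon_1,\varepsilon_2\in(0,1]$, let $N(\varepsilon_1,\varepsilon_2)$ be the number of iterations that a run completes before it satisfies (2) or stops.

**Assumption R.** *There is $\sigma>0$ such that $\|d_{nor}^k\|\ge\sigma h(x^k)$ at all iterates.*

Under this assumption, termination at Step 3 implies (2). To relate the assumption to [10], we recall two properties of projections. Let $S$ be closed and convex, $x,x+s\in S$ and $d=P_S(x-w)-x$. The inequality $\langle -w-d,s-d\rangle\le0$, which also holds with $0$ in place of $s$, gives

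$$\|d\|^2\le-\langle w,d\rangle,\qquad-\langle w,s\rangle\le\|d\|\,\|s\|-\langle w,d\rangle. \tag{6}$$

If $s$ satisfies (4) and $h=h(x^k)$, then

$$\langle\nabla\varphi(x^k),s\rangle\le h\|\tilde C(x^k,x^k+s)\|-h^2\le-(1-r)h^2.$$

So (6), with $w=\gamma\nabla\varphi(x^k)$, yields

$$\|d_{nor}^k\|\ge\frac{\gamma(1-r)}{\beta+\gamma G}\,h(x^k). \tag{7}$$

Theorem 9.6 of [10] assumes that the run is infinite, that $h(x^k)\to0$, and that $d_{nor}^k=0$ only at feasible iterates. Then (7) holds for all but finitely many $k$, and Assumption R holds for some $\sigma>0$.

## 3 An upper bound for the number of iterations

In this section Assumption R holds, and constants depend only on the data, the parameters and $\sigma$. We write $h_k=h(x^k)$ and, for completed iterations,

$$g_{k,i}=\big(-\eta\langle\nabla f(x_{nor}^{k,i}),d_{tan}^{k,i}\rangle\big)^{1/2},$$

$$e_k=\min\big\{1,\max\{h_k,\min_i g_{k,i}^2\}\big\},\qquad\bar e_k=\min_{j\le k}e_j .$$

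By (6), $g_{k,i}\ge\|d_{tan}^{k,i}\|$. Also $e_k>0$, since otherwise the algorithm terminates at iteration $k$.

When a trial $(k,i)$ is fixed we drop the indices. We write $x,y,z$ for $x^k,x_{nor}^{k,i},x_{trial}^{k,i}$ and put $E=\psi(z)-\psi(y)$. If $q=1$, then $h^{q-1}$ means 1.

**Lemma 3.1.** *There are $c_1,c_2>0$ such that, at every trial,*

$$D\ge c_1h^{q-1}\min\{h,\delta\}, \tag{8}$$

$$F\ge c_1g\min\{g,\delta\}-c_2h, \tag{9}$$

$$E\le c_2(h^{q-1}\delta^2+\delta^{2q}). \tag{10}$$

*Proof.* Let $L_f>0$ be a Lipschitz constant of $\nabla f$ and suppose that $d_{tan}\ne0$. Since $\|d_{tan}\|\le g$, the backtracking test of Step 3 holds for $t\le\min\{1,1.8/(\eta L_f)\}$. Since $\|y-x\|\le0.8\delta$, the first step tested is at least $\min\{1,0.2\delta/g\}$. Therefore $f(y)-f(z)\gtrsim g\min\{g,\delta\}$. This is also true if $d_{tan}=0$.

Moreover, $\|y-x\|\lesssim h$. If $h>\tau_1$ this follows from the boundedness of $\Omega$, and otherwise $\|y-x\|\le\max\{\beta,\gamma G\}h$. This proves (9).

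The same backtracking argument for $\varphi$, together with Assumption R, gives $\varphi(x)-\varphi(y)\gtrsim h\min\{h,\delta\}$. Then (8) follows from

$$\varphi(x)-\varphi(y)\le h\,(h-h(y)),\qquad D\ge h^{q-1}(h-h(y))/q.$$

Finally, $z\in\pi_{k,i}$ and (3) give $h(z)\le h(y)+c\delta^2$. So $E\le c\delta^2(h+c\delta^2)^{q-1}$, which implies (10). □

The next lemma distinguishes iterations where the infeasibility is dominant from those where it is negligible. It is a quantitative version of the argument in Section 9 of [10].

**Lemma 3.2.** *There are $a\in(0,1/4]$ and $c_3>0$ such that, at every completed iteration:*

*(i) $\mathbf{Ared}_k\ge c_3h_k^q$;*

*(ii) $\theta_k\ge\min\{\theta_{k,-1},\,a e_k^{q-1}\}$;*

*(iii) if $0<s\le e_k$ and $as^{q-1}\le\theta_k$, then $\mathbf{Ared}_k\ge c_3s^q$.*

*Proof.* We have $\mathbf{Pred}\ge D/2\ge0$ and $\mathbf{Ared}=\mathbf{Pred}-(1-\theta)E$. So a trial is accepted whenever $E\le0.9\,\mathbf{Pred}$.

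Suppose that $\delta\le b\sqrt h$ with $b\le1$. Then $E\le2c_2h^{q-1}\delta^2$ and, since $h$ is bounded, $\delta^2\lesssim b\min\{h,\delta\}$. By (8), the trial is accepted if $b$ is a small enough constant. The first radius is at least $\delta_{min}$, and a rejection divides the radius by at most 10. Therefore, at every trial,

$$\delta\gtrsim\sqrt h\gtrsim h\qquad\text{and}\qquad D\gtrsim h^q. \tag{11}$$

This proves (i).

Now let $0<s\le e_k$ and $h\le\nu s$, where $\nu\in(0,1)$. Then $h<e_k$, so $g^2\ge s$ at every trial of the iteration. By (11), $\sqrt s\min\{\sqrt s,\delta\}\gtrsim h/\sqrt\nu$. Hence, by (9), we can fix the constant $\nu$ so small that

$$F\ge\frac{c_1}{2}\sqrt s\,\min\{\sqrt s,\delta\}\qquad\text{whenever } 0<s\le e_k \text{ and } h\le\nu s. \tag{12}$$

Condition (5) reads $\theta F+(1/2-\theta)D\ge0$. If $h\le\nu e_k$, then $F\ge0$ by (12), and (5) holds for all $\theta\le1/2$. If $h>\nu e_k$, then $F\ge-c_2h$ and (11) show that (5) holds for all $\theta\le ae_k^{q-1}$, for a small constant $a\le1/4$. This proves (ii).

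If $h>\nu s$, assertion (iii) follows from (i), after reducing $c_3$. Otherwise, (12) and $\theta_{k,i}\ge\theta_k\ge as^{q-1}$ give

$$\mathbf{Pred}\gtrsim s^{q-1/2}\min\{\sqrt s,\delta\}$$

at every trial. For $\delta\le\sqrt s$, (10) gives $E\le2c_2s^{q-1}\delta^2$. So a trial is accepted whenever $\delta$ is below a small constant multiple of $\sqrt s$. Since $s\le1$, the accepted radius satisfies $\delta\gtrsim\sqrt s$, and (iii) follows. □

**Theorem 3.3.** *Every run that satisfies Assumption R has*

$$\sum_k h_k^q+\sum_k\bar e_k^{\,q}\lesssim1, \tag{13}$$

*where the sums extend over the completed iterations. Consequently,*

$$N(\varepsilon_1,\varepsilon_2)\lesssim\varepsilon_1^{-q}+\varepsilon_2^{-2q}.$$

*Proof.* We have $0\le\theta_k-\theta_{k+1}^{min}\le\omega_k$, and $\{\theta_k^{min}\}$ is nonincreasing. So $\sum|\theta_k-\theta_{k-1}|\le1+2\sum\omega_k$. With $w=f-\psi$,

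$$\mathbf{Ared}_k=\psi(x^k)-\psi(x^{k+1})+\theta_k[w(x^k)-w(x^{k+1})].$$

Since $\psi$ and $w$ are bounded, summation by parts gives $\sum\mathbf{Ared}_k\lesssim1$.

Since $\theta_{k,-1}\ge\theta_k^{min}$, Lemma 3.2(ii) and induction give $\theta_k\ge a\bar e_k^{\,q-1}$. So (13) follows from Lemma 3.2(i) and from Lemma 3.2(iii) with $s=\bar e_k$. Finally, $\bar e_k\ge\min\{\varepsilon_1,\varepsilon_2^2\}$ for $k<N(\varepsilon_1,\varepsilon_2)$. □

## 4 Problems on which all runs have the same iterates

The lower bounds rest on a cancellation. A minimization step of length $\varepsilon$ can lower $f$ by about $\varepsilon^2$ and create an infeasibility of about $\varepsilon^2$. The next restoration may take back nearly all of the gain, because (5) asks only for a net gain of about $\varepsilon^{2q}$. In this section we show how to make that behavior unavoidable.

For the lower bounds we assume that

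$$\beta\ge(1-r)\sqrt\gamma. \tag{14}$$

This is mild, since $\beta$ is meant to be large in [10]. Put $\kappa=\sqrt{2/\gamma}$ and $\Lambda=\max\{\beta,\gamma\kappa\}$. Given points $x^0,x^1,\dots$, define

$$\ell_k(x)=\kappa\langle x^{k+1},x^{k+1}-x\rangle,\qquad h_k=\ell_k(x^k),$$

$$s_k=\|x^{k+1}-x^k\|,\qquad B_k=B(x^k,\Lambda h_k).$$

Thus $x^{k+1}$ is the point of the half-space $\{\ell_k\le0\}$ nearest to the origin, and

$$\ell_j(x^k)=\frac\kappa2\big(\|x^{j+1}\|^2-\|x^k\|^2+\|x^{j+1}-x^k\|^2\big). \tag{15}$$

Our problems have a single constraint:

$$\text{Minimize } f(x)=\frac{\|x\|^2}{2\eta}\quad\text{subject to}\quad C(x)\le0,\quad x\in\Omega=B(x^0,\varrho). \tag{16}$$

**Lemma 4.1.** *Assume (14). For every $L>0$ there are $\varrho,\varrho_0>0$, depending only on $L$ and the parameters, with the following property. Let $1\le N\le\infty$, let $\|x^0\|=1$, and let $C:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient. Suppose that, for all $k<N$,*

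*(i) $\|x^{k+1}-x^0\|\le\varrho_0$;*

*(ii) $h_k>0$ and $\|x^k\|^2-\|x^{k+1}\|^2\ge\eta h_k^q$;*

*(iii) $C=\ell_k$ on $B_k$.*

*Then, in every run on (16) that starts at $x^0$, each iteration $k<N$ goes from $x^k$ to $x^{k+1}$ at its first trial, with*

$$\theta_k=1,\qquad h(x^k)=h_k,\qquad\|d_{nor}^k\|\ge\sqrt\gamma\,h_k,\qquad\|d_{tan}^{k,0}\|\ge s_k/2.$$

*Moreover,*

$$\kappa/2\le\|\nabla C\|\le3\kappa/2\ \text{ on }\Omega,\qquad C((1+\varrho)x^0)\le-\kappa\varrho/4. \tag{17}$$

*Proof.* Take $\varrho=\kappa/(4L)$. By (i), (ii) and (15), $s_k\le2\varrho_0$ and $h_k\le\kappa s_k^2/2$. So, if $\varrho_0$ is small, then for all $k<N$ the ball $B_k$ and the point $x^{k+1}$ lie in $\Omega$, and

$$\tfrac12\le\|x^{k+1}\|^2\le1,\qquad h_k\le\tau_1,\qquad\kappa\Lambda h_k\le p,\qquad2\Lambda h_k\le s_k\le\delta_{min}.$$

For small $\varrho_0$ we also have $\|\nabla C(x)+\kappa x^0\|\le L\varrho+\kappa s_0\le\kappa/2$ on $\Omega$, and $h_0\le\kappa\varrho/4$. These two inequalities imply (17).

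Suppose that a run has reached $x^k$ with all previous penalty parameters equal to 1. Let $\lambda=2\|x^{k+1}\|^2\in[1,2]$. The vector $-\gamma\nabla\varphi(x^k)=\gamma\kappa h_kx^{k+1}$ has norm $\sqrt{\gamma\lambda}\,h_k\le\Lambda h_k$. So it equals $d_{nor}^k$, and

$$C(x^k+d_{nor}^k)=(1-\lambda)h_k\le0 .$$

The backtracking of Step 2 starts with $t=1$ and accepts it, because $0\le h_k^2/2-0.1\lambda h_k^2$. Hence $u$ is feasible. By (14), the vector $(1-r)d_{nor}^k/\lambda$ satisfies (4), so restoration does not fail.

Whatever choices are made, $y=x_{nor}^{k,0}$ lies in $B_k$ and $\varphi(y)\le\varphi(u)=0$. Thus $-p\le C(y)\le0$, and the linearization of $C$ at $y$ is $\ell_k$. Therefore

$$\pi_{k,0}=\{x\in\Omega\mid\ell_k(x)\le0\},$$

independently of $y$.

Since $y-\eta\nabla f(y)=0$, we get $d_{tan}^{k,0}=x^{k+1}-y$, whose norm is at least $s_k/2$. Both $y$ and $x^{k+1}$ lie in the trust region, so the backtracking of Step 3 starts with $t=1$. It accepts this step because, by (6) with $d=d_{tan}^{k,0}$,

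$$f(y+d)=f(y)+\langle\nabla f(y),d\rangle+\frac{\|d\|^2}{2\eta}\le f(y)+\frac12\langle\nabla f(y),d\rangle .$$

The returned point $x^{k+1}$ is the unique minimizer of $f$ on $\pi_{k,0}$. So it is the only admissible trial point.

By (ii), $F\ge h_k^q/2\ge D/2$. Hence $\theta_{k,0}=1$ and $\mathbf{Ared}_{k,0}=\mathbf{Pred}_{k,0}=F>0$. The trial is accepted, and the result follows by induction. □

**Remarks.**

(i) If (14) fails, take $\kappa=\sqrt2/\beta$ instead. The step from $x^k$ to its projection on $\{\ell_k\le0\}$ then satisfies (4) and makes $x_{nor}^{k,0}$ feasible. The proof applies to all runs with feasible restored points. Since the constructions below work for any $\kappa>0$, their lower bounds hold for those runs with arbitrary parameters.

(ii) The forced step projects the origin on the linearized constraint. This is the Hasofer–Lind–Rackwitz–Fiessler iteration of structural reliability [13].

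It remains to find long sequences for which $C$ exists. We use three known results. In the first two, $S\subset\mathbb R^n$, $\Phi:S\to\mathbb R$ and $V:S\to\mathbb R^n$ are arbitrary. An *extension* is a differentiable $C:\mathbb R^n\to\mathbb R$ with $C=\Phi$ and $\nabla C=V$ on $S$.

**Theorem A** (Whitney [17]; see [2] for this form). *If, for all $y,y'\in S$,*

$$|\Phi(y)-\Phi(y')-\langle V(y'),y-y'\rangle|\le M\|y-y'\|^2,\qquad\|V(y)-V(y')\|\le M\|y-y'\|,$$

*then there is an extension whose gradient is $c_nM$-Lipschitz, where $c_n$ depends only on $n$.*

**Theorem B** (Theorem 2.4 of [2]; see [16] for finite $S$). *If, for all $y,y'\in S$,*

$$\Phi(y)-\Phi(y')-\langle V(y'),y-y'\rangle\ge\frac1{2L}\|V(y)-V(y')\|^2,$$

*then there is a convex extension whose gradient is $L$-Lipschitz.*

**Theorem C** (Assouad [1], Section 4; see also [15]). *If $s>1$ and $d>s$ is an integer, there are $A_0\ge1$ and $\Gamma:[0,1]\to\mathbb R^d$ such that, for all $t,t'$,*

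$$|t-t'|\le\|\Gamma(t)-\Gamma(t')\|^s\le A_0|t-t'|.$$

We shall take $S=\bigcup B_k$, a disjoint union, with $\Phi=\ell_k$ and $V=\nabla\ell_k$ on $B_k$. For $y\in B_k$ and $y'\in B_j$,

$$\Phi(y)-\Phi(y')-\langle V(y'),y-y'\rangle=\ell_k(y)-\ell_j(y),\qquad\|V(y)-V(y')\|=\kappa\|x^{j+1}-x^{k+1}\|. \tag{18}$$

Both quantities vanish when $j=k$.

## 5 The upper bound cannot be improved

In this section constants depend only on the parameters. We show that every nonincreasing residual sequence allowed by (13) can be imposed, up to a constant factor, on all runs at once.

**Theorem 5.1.** *Assume (14) and let $n=\lfloor2q\rfloor+2$. There are $T,L,\varrho,c>0$ with the following property. For every nonincreasing positive sequence $\{\xi_k\}$ with $\sum\xi_k^{2q}\le T$, there is a problem (16) in $\mathbb R^n$, with $\|x^0\|=1$, an $L$-Lipschitz $\nabla C$ and (17), on which all runs starting at $x^0$ generate the same infinite sequence. They accept every first trial, satisfy Assumption R with $\sigma=\sqrt\gamma$, and have*

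$$h(x^k)\ge c\,\xi_k^2,\qquad\|d_{tan}^{k,0}\|\ge c\,\xi_k\qquad\text{for all }k.$$

*Proof.* We take $T\le1$ small. The implicit constants below do not depend on $T$ or on $\{\xi_k\}$.

Apply Theorem C with $s=2q$ and $d=n-1$, and compose $\Gamma$ with the inverse stereographic projection, which is bi-Lipschitz on bounded sets. This gives a curve $U$ on the unit sphere of $\mathbb R^n$ with $\|U(t)-U(t')\|\asymp|t-t'|^{1/(2q)}$. Put

$$t_k=\sum_{j<k}\xi_j^{2q},\qquad u_k=U(t_k),\qquad\chi_k=\langle u_k,u_{k+1}\rangle .$$

Then $1-\chi_k\asymp\xi_k^2$, so $0<\chi_k<1$ for small $T$.

Let $R_0=1$. Given $R_k>0$, consider the equation in $R$

$$R_k^2-R^2=\eta\,[\kappa R(R-\chi_kR_k)]^q .$$

At $R=\chi_kR_k$ the left side is positive and the right side is zero. At $R=R_k$ the opposite holds. Let $R_{k+1}\in(\chi_kR_k,R_k)$ be a root, and set $x^k=R_ku_k$. Then

$$0<h_k=\kappa R_{k+1}(R_{k+1}-\chi_kR_k)\le\kappa(1-\chi_k)\lesssim\xi_k^2 ,$$

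and condition (ii) of Lemma 4.1 holds with equality.

In particular, $R_k^2-R_{k+1}^2\lesssim\xi_k^{2q}$. Summing, we obtain

$$|R_j^2-R_k^2|\lesssim|t_j-t_k|. \tag{19}$$

Hence $1/2\le R_k\le1$ for small $T$, and

$$\|x^j-x^k\|^2=(R_j-R_k)^2+R_jR_k\|u_j-u_k\|^2\asymp|t_j-t_k|^{1/q}. \tag{20}$$

So $s_k\asymp\xi_k$. By (15), $s_k^2=2h_k/\kappa+\eta h_k^q\lesssim h_k$, and therefore $h_k\asymp\xi_k^2$.

Let $j\ne k$ and $\Delta=|t_j-t_k|^{1/(2q)}\le T^{1/(2q)}$. Since $\{\xi_k\}$ is nonincreasing, $\max\{\xi_j,\xi_k\}\le\Delta$. Thus $t_j,t_{j+1},t_k,t_{k+1}$ lie in an interval of length $2\Delta^{2q}$. By (15), (19) and (20),

$$\|x^{j+1}-x^{k+1}\|\lesssim\Delta,\qquad|\ell_j(x^k)|+|\ell_k(x^k)|\lesssim\Delta^2 .$$

The radii of $B_j$ and $B_k$ are $\lesssim\Delta^2$, while the distance between their centers is $\gtrsim\Delta$. So, for small $T$ and all $y\in B_k$, $y'\in B_j$,

$$\|y-y'\|\gtrsim\Delta,\qquad|\ell_k(y)-\ell_j(y)|\lesssim\Delta^2 .$$

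The balls are therefore disjoint. By (18) and Theorem A, there is a function $C$ that equals $\ell_k$ on each $B_k$ and has an $L$-Lipschitz gradient, with $L$ independent of $T$ and $\{\xi_k\}$.

Let $\varrho,\varrho_0$ be given by Lemma 4.1 for this $L$. By (20), condition (i) of that lemma holds after a last reduction of $T$. The lemma, with $N=\infty$, completes the proof. □

**Corollary 5.2.** *Assume (14).*

*(i) Whenever $\min\{\varepsilon_1,\varepsilon_2^2\}$ is small enough, there is a problem as in Theorem 5.1 on which every run from $x^0$ has*

$$N(\varepsilon_1,\varepsilon_2)\asymp\varepsilon_1^{-q}+\varepsilon_2^{-2q}.$$

*(ii) Let $\{\xi_k\}$ be positive and nonincreasing. There exist a problem, an infinite run satisfying Assumption R, and $c'>0$ with*

$$\max\big\{h(x^k)^{1/2},\min_i\|d_{tan}^{k,i}\|\big\}\ge c'\xi_k\quad\text{for all }k$$

*if and only if $\sum\xi_k^{2q}<\infty$.*

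*Proof.* We may suppose that $c\le1$ in Theorem 5.1. For (i), put

$$\xi=(2/c)\min\{\sqrt{\varepsilon_1},\varepsilon_2\},\qquad N=\lfloor T\xi^{-2q}\rfloor-1.$$

Let $\xi_k=\xi$ for $k<N$ and $\xi_k^{2q}=2^{N-1-k}\xi^{2q}$ for $k\ge N$. Then $\sum\xi_k^{2q}\le T$, and (2) fails for all $k<N$. The upper bound is Theorem 3.3, since the data of these problems are uniformly bounded and $\sigma=\sqrt\gamma$.

In (ii), necessity follows from (13), because $\bar e_k\ge\min\{1,c'\xi_k\}^2$. For sufficiency, apply Theorem 5.1 to a small multiple of $\{\xi_k\}$. □

**Remark.** Let $q=2$. By (13), the least norm of $d_{tan}$ during the first $k$ iterations is $o(k^{-1/4})$ in every infinite run that satisfies Assumption R. By Theorem 5.1, under (14) there is a single problem in $\mathbb R^6$ on which every run from $x^0$ has $\|d_{tan}^{k,0}\|\gtrsim k^{-1/4}(\log k)^{-1/2}$ for all $k\ge2$.

## 6 Sharp bounds for strongly convex programs

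In this section $q=2$. If $C$ is convex, $\ell_k$ must dominate every other $\ell_j$ on $B_k$. We achieve this with iterates that jump between two clusters and drift slowly inside each of them. The drift follows the walk given by the next lemma.

**Lemma 6.1.** *There are $\alpha\in(0,1]$ and $A\ge1$ such that, for every $N$, there are $b_0=0,b_1,\dots,b_N\in\mathbb R^5$ with $\|b_{k+1}-b_k\|=1$ and*

$$1+\alpha|j-k|\le\|b_j-b_k\|^2\le A|j-k|\qquad\text{whenever }|j-k|\ge2.$$

*Proof.* By Theorem C and rescaling, there is $\Gamma:[0,N]\to\mathbb R^3$ with

$$|t-t'|\le\|\Gamma(t)-\Gamma(t')\|^2\le A_0|t-t'|,$$

where $A_0$ does not depend on $N$. Let $t_0=0$. By continuity, choose $t_{k+1}\in[t_k+1/A_0,t_k+1]$ with $\|\Gamma(t_{k+1})-\Gamma(t_k)\|=1$.

Fix an integer $M\ge4A_0+1$. Let $z_k\in\mathbb R^2$ run cyclically through the vertices of a regular $M$-gon with unit sides. Then $\|z_j-z_k\|^2\ge2$ for $2\le|j-k|\le M-2$.

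Put $b_k=(\Gamma(t_k),z_k)/\sqrt2$, translated so that $b_0=0$. The steps have length 1, and $\|b_j-b_k\|^2\le(A_0|j-k|+M^2)/2$. For $2\le|j-k|\le M-2$, the squared distance is at least $1+|j-k|/(2A_0)$. For $|j-k|\ge M-1$, it is at least $|j-k|/(2A_0)\ge1+|j-k|/(4A_0)$. □

**Theorem 6.2.** *Assume (14) and $q=2$. There are $L,\varrho,c,N_0>0$, depending only on the parameters, with the following property. For every integer $N\ge N_0$ there is a problem (16) in $\mathbb R^7$, with $\|x^0\|=1$, a convex $C$, an $L$-Lipschitz $\nabla C$ and (17), on which every run from $x^0$ accepts its first trial and has*

$$h(x^k)\ge c/N,\qquad\|d_{tan}^{k,0}\|\ge c/\sqrt N$$

*at each iteration $k<N$. In particular, when $\min\{\varepsilon_1,\varepsilon_2^2\}$ is small, one of these problems has $N(\varepsilon_1,\varepsilon_2)\gtrsim\varepsilon_1^{-1}+\varepsilon_2^{-2}$ for every run from $x^0$.*

*Proof.* With $\alpha$ and $A$ from Lemma 6.1, put

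$$\chi=\frac{\alpha}{144A^2},\qquad K=\max\Big\{1,\ \frac{96A\kappa\Lambda}{\alpha},\ \kappa\sqrt{\frac{18\eta}{\alpha}}\Big\},\qquad\varepsilon^2=\frac{\chi}{K^2N},\qquad\xi=K\varepsilon^2 .$$

Then $N\xi^2=\chi\varepsilon^2$ and $A\chi\le1/144$. For $0\le k\le N$ define

$$v_k=(w_k,\xi b_k)\in\mathbb R^6,\qquad x^k=((-1)^kv_k,\zeta_k)\in\mathbb R^7,$$

where the positive numbers $w_k,\zeta_k$ are determined by

$$\|v_k\|^2=\varepsilon^2+\frac\alpha2k\xi^2,\qquad\|x^k\|^2=1-\frac\alpha2k\xi^2 .$$

This is possible, because these equations give $w_k^2\ge(1-A\chi)\varepsilon^2\ge\varepsilon^2/4$ and $\zeta_k^2=1-\varepsilon^2-\alpha k\xi^2\ge1/4$.

We first show that $w_k$ and $\zeta_k$ vary little. Write $l=j-k$. We have

$$|w_j^2-w_k^2|\le\xi^2\big(|l|/2+\|b_j-b_k\|\,\|b_j+b_k\|\big)\le3A\xi^2\sqrt{|l|N}$$

and $|\zeta_j^2-\zeta_k^2|\le|l|\xi^2$. Since $w_j+w_k\ge\varepsilon$ and $\zeta_j+\zeta_k\ge1$,

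$$\max\{(w_j-w_k)^2,(\zeta_j-\zeta_k)^2\}\le9A^2\chi|l|\xi^2=\frac\alpha{16}|l|\xi^2. \tag{21}$$

Let $Q(j,k)=\|x^j\|^2-\|x^k\|^2+\|x^j-x^k\|^2$. By (15), $\ell_j(x^k)=\kappa Q(j+1,k)/2$.

If $l$ is even and nonzero, (21) and Lemma 6.1 give

$$\xi^2\le\|x^j-x^k\|^2\le2A|l|\xi^2. \tag{22}$$

So $Q(j,k)\le3A\chi\varepsilon^2\le\varepsilon^2$ for all even $l$.

If $l$ is odd, the parallelogram identity gives

$$\|x^j-x^k\|^2=2\|v_j\|^2+2\|v_k\|^2-\|v_j-v_k\|^2+(\zeta_j-\zeta_k)^2 .$$

Hence, by (21),

$$\Big|Q(j,k)-4\|v_k\|^2-\frac\alpha2l\xi^2+\xi^2\|b_j-b_k\|^2\Big|\le\frac\alpha{16}|l|\xi^2. \tag{23}$$

In this case both $Q(j,k)$ and $\|x^j-x^k\|^2$ differ from $4\varepsilon^2$ by at most $5A\chi\varepsilon^2$, so they lie in $[3\varepsilon^2,5\varepsilon^2]$.

In particular, $s_k\ge\varepsilon$ and $\kappa\varepsilon^2\le h_k\le3\kappa\varepsilon^2$. By the choice of $K$,

$$\|x^k\|^2-\|x^{k+1}\|^2=\frac\alpha2K^2\varepsilon^4\ge\eta h_k^2,$$

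so condition (ii) of Lemma 4.1 holds.

We claim that, for $k<N$ and $j\ne k+1$,

$$Q(k+1,k)-Q(j,k)\ge\frac\alpha{8A}\|x^j-x^{k+1}\|^2. \tag{24}$$

*Case 1: $l$ is even.* The left side is at least $2\varepsilon^2$, and $\|x^j-x^{k+1}\|^2\le5\varepsilon^2$. So (24) holds.

*Case 2: $l$ is odd and $l\ne1$.* By (23), the left side is at least

$$\xi^2\Big[\|b_j-b_k\|^2-1-\frac\alpha2(l-1)\Big]-\frac\alpha{16}(|l|+1)\xi^2 .$$

The bracket is at least $\alpha|l-1|/2$. For $l\ge3$ this follows from $\|b_j-b_k\|^2\ge1+\alpha l$, and for $l\le-1$ from $\|b_j-b_k\|\ge1$. Since $|l|+1\le2|l-1|$, the left side of (24) is at least $\alpha|l-1|\xi^2/4$. Now (24) follows from (22), applied to $j$ and $k+1$.

Finally, let $j,k<N$ be distinct and put $\Delta=\|x^{j+1}-x^{k+1}\|$. The estimates above and $\xi\le\varepsilon$ give $\Delta\ge\xi$. So the radius of $B_k$ satisfies

$$\Lambda h_k\le\frac{3\kappa\Lambda\xi}{K}\le\frac{\alpha\Delta}{32A}.$$

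By (24), for all $y\in B_k$,

$$\ell_k(y)-\ell_j(y)\ge\frac{\kappa\alpha}{16A}\Delta^2-\kappa\Delta\Lambda h_k\ge\frac{\kappa\alpha}{32A}\Delta^2>0 .$$

Exchanging $j$ and $k$, we see that the balls are disjoint. By (18) and Theorem B, there is a convex $C$ that equals $\ell_k$ on each $B_k$, with $L=16A\kappa/\alpha$.

Since $\|x^k-x^0\|^2\le5\varepsilon^2$ and $\varepsilon^2\asymp1/N$, Lemma 4.1 applies for large $N$ and gives the result. □

We now prove the matching upper bound when $\omega_k\equiv0$, that is, when the penalty parameter is not allowed to increase.

**Theorem 6.3.** *Let $q=2$ and $\omega_k\equiv0$. Suppose that $f$ is $\mu$-strongly convex on $\Omega$, that each $C_j$ is convex on $\Omega$, and that some $\bar x\in\Omega$ satisfies $C_j(\bar x)\le-\varsigma<0$ for all $j$. Then every run satisfies Assumption R and*

$$N(\varepsilon_1,\varepsilon_2)\lesssim\varepsilon_1^{-1}+\varepsilon_2^{-2},$$

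*with a constant that depends only on the data, the parameters, $\mu$ and $\varsigma$.*

*Proof.* We use the notation of Section 3. Let $x^*$ be the solution, and put $s=h_k(\bar x-x^k)/(h_k+\varsigma)$. By convexity, $x^k+s$ is feasible and $\tilde C(x^k,x^k+s)=0$. Also $\|s\|\lesssim h_k$. So the derivation of (7) gives Assumption R, and $f(x^*)-f(x^k)\lesssim h_k$.

Convexity also gives $x^*\in\pi_{k,i}$. By strong convexity and (6), at every trial,

$$f(y)-f(x^*)\le\frac{g\|x^*-y\|+g^2}{\eta}-\frac\mu2\|x^*-y\|^2\lesssim g^2 .$$

Since $\|y-x^k\|\lesssim h_k$, and $f$ and $h$ are bounded,

$$|f(x^k)-f(x^*)|+h_k\lesssim e_k. \tag{25}$$

Let $\varepsilon=\min\{\varepsilon_1,\varepsilon_2^2\}$ and consider only indices $k<N(\varepsilon_1,\varepsilon_2)$. Then $e_k\ge\varepsilon$, and $\theta_k\ge a\varepsilon$ by the proof of Theorem 3.3. By Lemma 3.2(iii),

$$\mathbf{Ared}_k\ge c_3\min\{e_k,\theta_k\}^2. \tag{26}$$

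Put $\nu_0=\min\{1/2,c_3\}$. For $\Theta=1,\,1-\nu_0,\,(1-\nu_0)^2,\dots$, call the set of indices with $(1-\nu_0)\Theta<\theta_k\le\Theta$ a *block*. Since $\{\theta_k\}$ is nonincreasing, blocks are intervals. If $j<l$ belong to a block, summation by parts gives

$$\sum_{k=j}^{l-1}\frac{\mathbf{Ared}_k}{\theta_k}\le f(x^j)-f(x^l)+\frac{\varphi(x^j)}{\theta_j}+\sum_{k=j+1}^{l-1}\Big(\frac1{\theta_k}-\frac1{\theta_{k-1}}\Big)\varphi(x^k).$$

By Lemma 3.2(i), the $k$-th term of the last sum is at most $\nu_0\varphi(x^k)/\theta_k\le\mathbf{Ared}_k/(2\theta_k)$. Hence, by (25),

$$\sum_{k=j}^{l-1}\mathbf{Ared}_k\lesssim\Theta(e_j+e_l)+h_j^2. \tag{27}$$

We count the indices of the block in three groups. For the first two, we apply (27) to the first and last index of the set being counted.

*Indices with $e_k\le\Theta$.* Let $s\in\{\Theta,\Theta/2,\Theta/4,\dots\}$ with $s\ge\varepsilon$, and consider the indices with $s/2<e_k\le s$. By (26), each has $\mathbf{Ared}_k\gtrsim s^2$, while the right side of (27) is $\lesssim\Theta s$. So their number is $\lesssim\Theta/s$. The total over $s$ is $\lesssim\Theta/\varepsilon$.

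*Indices with $e_k>\Theta$ and $h_k^2\le\Theta$.* Each has $\mathbf{Ared}_k\gtrsim\Theta^2$, while the right side of (27) is $\lesssim\Theta$. So their number is $\lesssim1/\Theta$.

*Indices with $h_k^2>\Theta$.* By (13), their number is $\lesssim1/\Theta$.

Thus a block has $\lesssim\Theta/\varepsilon+1/\Theta$ indices. Summing over the geometric sequence of values $\Theta\in[a\varepsilon,1]$ gives $N(\varepsilon_1,\varepsilon_2)\lesssim1/\varepsilon$. □

## 7 Conclusions

Under Assumption R, the convergence theorem of [10] can be strengthened to the bound $O(\varepsilon_1^{-2}+\varepsilon_2^{-4})$, and this order is exact. For fixed parameters that satisfy (14), better procedures for the two phases cannot lower it. Along the forced iterations the constraint is regular, restoration reaches a feasible point, $f$ is minimized globally on the linearized set, no trial is rejected and the penalty parameter never changes. The delay comes from an acceptance test that asks for too little progress. Using $h$ instead of $h^2/2$ in Steps 4 and 5, with no other change, gives the order $\varepsilon_1^{-1}+\varepsilon_2^{-2}$ of [4].

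Some questions remain. Our constraints have Lipschitz gradients, and we do not know the sharp exponents under bounds on higher derivatives. The convex examples depend on the tolerances, so they do not determine the asymptotic rate on a fixed strongly convex program. Finally, Theorem 6.3 is proved only for $\omega_k\equiv0$, whereas the other results hold for every summable sequence $\{\omega_k\}$.

## References

[1] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bulletin de la Société Mathématique de France, Vol. 111, pp. 429-448, 1983.

[2] D. Azagra, E. Le Gruyer and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, Journal of Functional Analysis, Vol. 274, pp. 3003-3032, 2018.

[3] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999, 2020.

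[4] L. F. Bueno and J. M. Martínez, *On the complexity of an inexact restoration method for constrained optimization*, SIAM Journal on Optimization, Vol. 30, pp. 80-101, 2020.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization*, SIAM Journal on Optimization, Vol. 20, pp. 2833-2852, 2010.

[6] J. E. Dennis, M. El-Alem and M. C. Maciel, *A global convergence theory for general trust-region-based algorithms for equality constrained optimization*, SIAM Journal on Optimization, Vol. 7, pp. 177-207, 1997.

[7] A. Fischer and A. Friedlander, *A new line search inexact restoration approach for nonlinear programming*, Computational Optimization and Applications, Vol. 46, pp. 333-346, 2010.

[8] F. Goyens and G. N. Grapiglia, *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, arXiv:2601.02134, 2026.

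[9] S. Gratton, C.-K. Sim and Ph. L. Toint, *Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$*, arXiv:2408.09124, 2024.

[10] J. M. Martínez, *A semifeasible trust-region model algorithm for minimization with inequality constraints*, IMECC-UNICAMP, Campinas, September 1997.

[11] J. M. Martínez, *Two-phase model algorithm with global convergence for nonlinear programming*, Journal of Optimization Theory and Applications, Vol. 96, pp. 397-436, 1998.

[12] J. M. Martínez and E. A. Pilotta, *Inexact-restoration algorithm for constrained optimization*, Journal of Optimization Theory and Applications, Vol. 104, pp. 135-163, 2000.

[13] R. Rackwitz and B. Fiessler, *Structural reliability under combined random load sequences*, Computers and Structures, Vol. 9, pp. 489-494, 1978.

[14] R. Ríos-Zertuche, *Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions*, arXiv:2007.11699, 2020.

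[15] M. Romney and V. Vellis, *Bi-Lipschitz embedding of the generalized Grushin plane in Euclidean spaces*, arXiv:1503.06588, 2015.

[16] A. B. Taylor, J. M. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Mathematical Programming, Vol. 161, pp. 307-345, 2017.

[17] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Transactions of the American Mathematical Society, Vol. 36, pp. 63-89, 1934.

[18] H. Whitney, *A function not constant on a connected set of critical points*, Duke Mathematical Journal, Vol. 1, pp. 514-517, 1935.
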